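\documentclass[pra,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{oracle}{Data Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Exponential advantage of quantum examples for the learning of\\ Ising models and Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse Ising problem asks for the couplings of a spin system, given samples from its Gibbs distribution. This work studies the problem when each sample is a quantum example, that is, the superposition of all configurations with square-root probabilities as amplitudes. We show that $\Theta(e^{4\bar\lambda}\epsilon^{-2}\log N)$ examples are necessary and sufficient to learn all couplings of $N$ spins to accuracy $\epsilon$. Here $\bar\lambda$ is a mean local energy, which never exceeds the usual width and can be constant for dense, strongly coupled models. For constant $\bar\lambda$, learning even one coupling takes $\Omega(N/\log N)$ classical samples. This exponential separation is unconditional, uses only single-qubit measurements, and survives constant noise on every qubit. In addition, we consider Markov random fields of bounded width and \emph{unrestricted order}, at any constant temperature. From $\Ord{\log N}$ quantum examples and in polynomial time, we learn all conditional distributions to constant accuracy, and we find all interaction terms if their strengths are bounded from below. With classical samples, these tasks require $\Omega(N)$ samples and are at least as hard as learning parity with noise.
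\end{abstract}

\maketitle

\section{Introduction}

Inferring interactions from observations is a basic task in statistics, machine learning, and statistical physics. Its standard formalization is the learning of an Ising model or, more generally, of a Markov random field (MRF). There are two difficulties. The first is that correlation does not imply interaction. Two spins can be strongly correlated through the rest of the system, and their coupling becomes visible only after the influence of all other spins has been accounted for. The second is that an interaction among many spins may leave no trace in the correlations among fewer spins, so that it has to be searched for. The Sparsitron of Klivans and Meka \cite{KM17} overcomes the first difficulty when the model has bounded \emph{width}, which is the total strength of the interactions at one spin. It deals with the second by enumeration, in time $N^{\Ord{t}}$ for $N$ spins and interactions of order $t$.

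Rebentrost, Hamoudi, Ray, Wang, Yang, and Santha \cite{RHR21} asked what a quantum computer can provably contribute. They assume that classical samples can be queried in superposition, and reduce the run time for Ising models from $\tOrd{N^2}$ to $\tOrd{N^{3/2}}$. A polynomial speedup for MRFs followed \cite{ZYR21}. In this input model the number of samples cannot improve, because the data are classical. The other standard input model of quantum learning theory is the \emph{quantum example} $\sum_z\sqrt{P(z)}\ket z$ of Bshouty and Jackson \cite{BJ99}. Quantum examples save at most a constant factor in distribution-independent PAC learning \cite{AdW18}. Their best-known advantages rest on Fourier sampling under the uniform distribution or a product distribution \cite{BV97,BJ99,CSS15,KRS19,Caro20}. In a graphical model, the failure of the distribution to be a product is the very thing to be learned.

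In this work, we show that quantum examples remove both difficulties. For an Ising model with coupling matrix $A$, they satisfy the exact identity
\begin{equation}\label{eqIntro}
\tanh A_{ij}=-\frac{\langle\sigma^y_i\sigma^y_j\rangle}{\langle\sigma^x_i\sigma^x_j\rangle}
\end{equation}
on every graph, at every temperature, and in every external field. The identity gives an algorithm that learns all couplings to accuracy $\epsilon$ from $\Ord{e^{4\bar\lambda}\epsilon^{-2}\log N}$ examples (Theorem \ref{thmIsing}). This number is optimal up to a constant factor (Theorem \ref{thmOptimal}). The \emph{effective width} $\bar\lambda$ is a mean local energy. It is at most the width, and it can be constant when the width is of order $N$. For models of constant effective width, deciding whether a single given edge is present takes $\Omega(N/\log N)$ classical samples (Theorem \ref{thmClassical}). A constant number of quantum examples suffice for that edge, and $\Ord{\log N}$ for the whole graph. The algorithm needs no quantum random access memory and no entangling gates. It tolerates constant noise of unknown rate on each qubit, and any number of hidden spins.

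The second part of this work concerns MRFs of bounded width with no restriction on the order, so that there are $2^N$ possible interactions. We show how to list all parities with a noticeable bias in polynomial time, from $\Ord{\log N}$ quantum examples (Theorem \ref{thmList}). This is an analogue of the Goldreich--Levin theorem \cite{GL89} for strongly correlated distributions. The idea is that on \emph{every} set of $k=\Ord{1}$ spins, measurements in the $\sigma^x$ basis exclude one of the $2^k$ ways in which a biased parity could meet that set. By the Sauer--Shelah lemma, only polynomially many parities survive. With this list we learn all conditional distributions (Theorem \ref{thmConditional}) and, if the nonzero coefficients are bounded away from zero, all interaction terms (Theorem \ref{thmExact}). For fixed width and accuracy, the run time is a polynomial whose degree does not depend on the order. From classical samples, the same tasks need $\Omega(N)$ samples and contain the problem of learning parity with noise (Fact \ref{factParity}).

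We use the following notation. Let $[N]=\{1,\dots,N\}$, with $N\geq2$ throughout. For $z\in\{-1,1\}^N$ and $S\subseteq[N]$, let $\chi_S(z)=\prod_{j\in S}z_j$, and let $z^S$ be $z$ with the signs in $S$ reversed. The symmetric difference of sets is denoted by $\triangle$. For a polynomial $g=\sum_Sg_S\chi_S$, the monomials of $g$ are the sets $S$ with $g_S\neq0$, and we write $\Vert g\Vert_1=\sum_S|g_S|$ and $\Vert g\Vert_{\max}=\max_S|g_S|$. A qubit has basis states $\ket z$ with $z=\pm1$, on which $\sigma^z\ket z=z\ket z$, $\sigma^x\ket z=\ket{-z}$, and $\sigma^y\ket z=\mathrm{i}z\ket{-z}$. The notation $\tOrd{\cdot}$ omits polylogarithmic factors.

\section{Classical learning of Ising models}

\subsection{Problem and known algorithms}

An Ising model is a distribution on $\{-1,1\}^N$ of the form
\begin{equation}\label{eqIsing}
P(z)\propto\exp\Big(\sum_{i<j}A_{ij}z_iz_j+\sum_i\theta_iz_i\Big),
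\end{equation}
where $A$ is symmetric with zero diagonal. (Ref.~\cite{RHR21} sums over ordered pairs, which rescales $A$ by a factor of two.) We write $Z$ for a random configuration with law $P$. The learning task is to output $A^\ast$ such that $|A^\ast_{ij}-A_{ij}|\leq\epsilon$ for all pairs. If every nonzero coupling exceeds $2\epsilon$ in absolute value, then $A^\ast$ determines the graph. The local field at spin $i$ is $h_i(z)=\theta_i+\sum_jA_{ij}z_j$, and the width is $\lambda=\max_i(|\theta_i|+\sum_j|A_{ij}|)$.

Bresler \cite{Bresler15} gave a nearly quadratic-time algorithm for bounded-degree graphs at any temperature. The interaction screening estimator \cite{VMLC16,VML20}, the Sparsitron \cite{KM17}, and logistic regression \cite{WSD19} have a singly exponential dependence on $\lambda$. Without a degree bound, the guarantees in Refs.~\cite{KM17,WSD19,VML20} have the form $e^{\Ord{\lambda}}\epsilon^{-4}\log N$. An exponential dependence on $\lambda$ is necessary in the worst case \cite{SW12}. For frustrated systems the width is a pessimistic parameter, since the contributions to $h_i$ cancel. Indeed, Chandrasekaran and Klivans \cite{CK24} learn the Sherrington--Kirkpatrick model, which has width of order $\sqrt N$, from polynomially many samples.

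We account for such cancellations with the \emph{effective width}
\begin{equation}\label{eqEffective}
\bar\lambda:=\max_{i\neq j}\Big(|A_{ij}|+\E\big[Z_i\,(h_i(Z)-A_{ij}Z_j)\big]\Big).
\end{equation}
It follows directly from the definition that
\begin{equation}\label{eqEffectiveBounds}
\bar\lambda\leq\lambda\qquad\text{and}\qquad\bar\lambda\leq\max_i\E[Z_ih_i(Z)]+2\max_{i,j}|A_{ij}|.
\end{equation}

\subsection{Lower bound on the number of samples}

Bounded effective width does not allow learning from few classical samples. The hard instances are antiferromagnets on a hidden clique. Fix $\beta\in(0,1]$. For $K\subseteq[N]$, let $P_K$ be the model with $\theta=0$, with $A_{ij}=-\beta$ for distinct $i,j\in K$, and with all other couplings zero.

\begin{theorem}[Classical samples]\label{thmClassical}
Every model $P_K$ has effective width at most $3\beta$. Suppose that a procedure receives $T$ independent samples from $P_K$ and, for every $K$, decides with probability at least $2/3$ whether $A_{12}=0$ or $A_{12}=-\beta$. Then, regardless of its computational power,
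\[
T\geq\frac{N-1}{18\ln(2N+2)}.
\]
\end{theorem}

\begin{proof}
Let $M(z)=\sum_{j\in K}z_j$, so that $P_K(z)\propto e^{-\beta M(z)^2/2}$. For $i\notin K$ we have $h_i=0$. For $i\in K$ we have $h_i=-\beta(M-z_i)$, and symmetry gives
\[
\E[Z_ih_i]=\beta-\beta\,\E[M^2]/|K|\leq\beta.
\]
The first claim follows from Eq.~(\ref{eqEffectiveBounds}).

Under the uniform distribution $U$, the variable $M$ takes at most $N+1$ values, and a most likely value has $|M|\leq1$. Hence $\E_U[e^{-\beta M^2/2}]\geq1/(2N+2)$, and $P_K(z)\leq(2N+2)U(z)$ for all $z$. The relative entropy of $P_K^{\otimes T}$ with respect to $U^{\otimes T}$ is thus at most $T\ln(2N+2)$. For any prior on $K$, this also bounds the mutual information between $K$ and the samples.

Let $K$ contain spin $1$, and let the indicators $b_j$ of the events $j\in K$ be independent uniform bits for $j\geq2$. Then $A_{1j}=-\beta b_j$. Running the procedure with the coordinates $2$ and $j$ exchanged predicts $b_j$ with error probability at most $1/3$. By Fano's inequality, the samples carry at least $\ln2-\frac13\ln3-\frac23\ln\frac32>\frac1{18}$ nats of information about each $b_j$. Since the bits are independent, the information about $K$ is at least $(N-1)/18$.
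\end{proof}

The bound also applies to quantum algorithms that query stored classical samples in superposition, such as the Quantum Sparsitron of Ref.~\cite{RHR21}.

\section{Quantum learning of Ising models}

\subsection{Quantum data input model}

All algorithms in this work use the following input.

\begin{oracle}[Quantum examples]\label{inputPure}
The learner receives copies of the $N$-qubit state $\ket\psi=\sum_z\sqrt{P(z)}\ket z$.
\end{oracle}

No circuit that prepares the state is given to the learner. Measuring a copy in the $\sigma^z$ basis yields one classical sample. For a Gibbs distribution, $\ket\psi$ is also called the coherent Gibbs state. It is the ground state of a Hamiltonian of Rokhsar--Kivelson type \cite{CCMP05,VWPC06}, and it is the state produced by quantum simulated annealing \cite{SBBK08}. It differs from the thermal state used in quantum Hamiltonian learning \cite{AAKS21}, which for a classical Hamiltonian is just a classical sample. For Ising models, a much weaker input suffices.

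\begin{oracle}[Noisy and partial quantum examples]\label{inputNoisy}
Let $\eta\in(0,1]$. From each copy of $\ket\psi$, the learner receives only the qubits in a fixed set $O\subseteq[N]$ of size $n\geq2$. Each qubit $j\in O$ has passed independently through a fixed channel $\mathcal N_j$ with
\[
\mathcal N_j^\dagger(\sigma^x)=\eta_j\sigma^x,\qquad\mathcal N_j^\dagger(\sigma^y)=\eta_j\sigma^y,
\]
where the numbers $\eta_j\in[\eta,1]$ are unknown.
\end{oracle}

Dephasing, depolarizing, and amplitude damping channels have this form, and so do their compositions. Complete dephasing would correspond to $\eta=0$ and turns a quantum example into a classical sample.

\subsection{Quantum algorithm to obtain the couplings}

It is a familiar property of states of Rokhsar--Kivelson type that off-diagonal correlators are ratios of classical partition functions. The following lemma exhibits two correlators in which the same partition functions appear, so that they cancel. To our knowledge, this has not been used for learning before.

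\begin{lemma}\label{lemmaIdentity}
For an Ising model of effective width at most $\bar\lambda$ and for $i\neq j$, let $u^\pm_{ij}=\bra\psi(\sigma^x_i\sigma^x_j\mp\sigma^y_i\sigma^y_j)\ket\psi$. Then
\[
A_{ij}=\frac12\ln\frac{u^+_{ij}}{u^-_{ij}}\qquad\text{and}\qquad u^\pm_{ij}\geq e^{-2\bar\lambda}.
\]
\end{lemma}

\begin{proof}
Write $z'=z^{\{i,j\}}$. We have $\sigma^x_i\sigma^x_j\ket z=\ket{z'}$ and $\sigma^y_i\sigma^y_j\ket z=-z_iz_j\ket{z'}$. Hence
\[
u^\pm_{ij}=\sum_z(1\pm z_iz_j)\sqrt{P(z)P(z')}.
\]
Every term of the exponent in Eq.~(\ref{eqIsing}) that contains exactly one of $z_i,z_j$ has opposite signs at $z$ and $z'$. Therefore
\[
\sqrt{P(z)P(z')}=e^{A_{ij}z_iz_j}\,w(y),
\]
where $w(y)>0$ depends only on the configuration $y$ of the other spins. Summing gives $u^\pm_{ij}=4e^{\pm A_{ij}}\sum_yw(y)$. This proves the first claim, which is equivalent to Eq.~(\ref{eqIntro}).

Let $\kappa=\bra\psi\sigma^x_i\sigma^x_j\ket\psi$. By Jensen's inequality and Eq.~(\ref{eqEffective}),
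\[
\kappa=\E\sqrt{P(Z')/P(Z)}=\E\,e^{-Z_i(h_i-A_{ij}Z_j)-Z_j(h_j-A_{ij}Z_i)}\geq e^{-2\bar\lambda+2|A_{ij}|}.
\]
Finally, $u^\pm_{ij}=\kappa\,e^{\pm A_{ij}}/\cosh A_{ij}\geq\kappa\,e^{-2|A_{ij}|}$.
\end{proof}

In particular, $\langle\sigma^y_i\sigma^y_j\rangle$ vanishes exactly when $i$ and $j$ are not coupled, even in a phase with long-range order. The resulting procedure is Algorithm \ref{algIsing}.

\begin{figure}[h]
\begin{algorithm}[H]
\caption{Quantum estimation of the couplings}\label{algIsing}
\begin{algorithmic}[1]
\Require Bounds $\bar\lambda$ and $\eta$, error $\epsilon$, failure probability $\delta$, Data Input \ref{inputNoisy}.
\State $T\gets\lceil32\,e^{4\bar\lambda}\eta^{-4}\epsilon^{-2}\ln(2n^2/\delta)\rceil$.
\For{$t=1$ to $T$}
\State $x^{(t)}\gets$ Measure all qubits of a fresh example in the $\sigma^x$ basis.
\State $y^{(t)}\gets$ Measure all qubits of a fresh example in the $\sigma^y$ basis.
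\EndFor
\Ensure The outcomes. They define $\hat u^\pm_{ij}=\frac1T\sum_t\big(x^{(t)}_ix^{(t)}_j\mp y^{(t)}_iy^{(t)}_j\big)$ and $A^\ast_{ij}=\frac12\ln(\hat u^+_{ij}/\hat u^-_{ij})$, with $A^\ast_{ij}=0$ if one of the two estimates is not positive.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Quantum learning of Ising models]\label{thmIsing}
Let $\epsilon,\delta\in(0,1)$, and let an Ising model of effective width at most $\bar\lambda$ be given via Data Input \ref{inputNoisy}. Algorithm \ref{algIsing} uses
\[
2T=\Ord{\frac{e^{4\bar\lambda}}{\eta^4\epsilon^2}\log\frac n\delta}
\]
examples. With probability at least $1-\delta$, it holds that $|A^\ast_{ij}-A_{ij}|\leq\epsilon$ for all distinct $i,j\in O$. The algorithm makes $2nT$ single-qubit measurements, after which any entry of $A^\ast$ can be computed with $\Ord{T}$ arithmetic operations.
\end{theorem}

\begin{proof}
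The noise multiplies both $\langle\sigma^x_i\sigma^x_j\rangle$ and $\langle\sigma^y_i\sigma^y_j\rangle$ by $\eta_i\eta_j$. Thus $\E[\hat u^\pm_{ij}]=\eta_i\eta_ju^\pm_{ij}$. By Lemma \ref{lemmaIdentity}, these two means have ratio $e^{2A_{ij}}$, and both are at least $\eta^2e^{-2\bar\lambda}$.

Let $\xi=\epsilon\eta^2e^{-2\bar\lambda}/4$. By Hoeffding's inequality, each of the $n(n-1)$ empirical correlators deviates from its mean by more than $\xi$ with probability at most $2e^{-T\xi^2/2}\leq\delta/n^2$. If none does, every $\hat u^\pm_{ij}$ has relative error at most $\epsilon/2$. Its logarithm then has additive error at most $\epsilon$, and so does $A^\ast_{ij}$. The resource counts can be read off from the algorithm.
\end{proof}

Apply the theorem to the models $P_K$ with $\epsilon=\beta/3$ and with constants $\beta,\eta>0$. The whole graph is recovered from $\Ord{\log N}$ examples. With $O=\{1,2\}$, the question of Theorem \ref{thmClassical} is answered from $\Ord{1}$ examples. Hence any constant amount of surviving coherence gives an exponential advantage. The quantum examples of $P_K$ are symmetric states on $K$ tensored with a product state, so they can be prepared by circuits of polynomial size \cite{BE19}.

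With hidden spins, no number of classical samples suffices. A hidden spin that is coupled to spins $1$ and $2$ with strength $a$ gives $(Z_1,Z_2)$ the same law as a direct coupling of strength $\frac12\ln\cosh2a$. Theorem \ref{thmIsing} tells these two situations apart from the two visible qubits alone.

Corollary 1 of Ref.~\cite{RHR21} also outputs data from which each entry of $A^\ast$ can be computed quickly. For constant parameters, producing these data takes time $\tOrd{N^{3/2}}$ there. With quantum examples it takes $\Ord{N\log N}$ measurements.

The effective width is also small for spin glasses.

\begin{cor}[Sherrington--Kirkpatrick model]
Fix any $\beta>0$. Let $\theta=0$, and let the couplings be independent and uniform in $\{\pm\beta/\sqrt N\}$. With probability $1-o(1)$, all couplings can be recovered exactly from $N^{1+o(1)}$ quantum examples.
\end{cor}

\begin{proof}
Let $\nu$ be the model with spin $i$ deleted, which is independent of row $i$ of $A$. Then
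\[
\E[e^{Z_ih_i}]=\frac{\E_\nu[\cosh2h_i]}{\E_\nu[\cosh h_i]}\leq\E_\nu[\cosh2h_i].
\]
For $p\geq1$, Jensen's inequality gives $\exp(p\,\E[Z_ih_i])\leq\E_\nu[\cosh2ph_i]$. The average of the right-hand side over row $i$ is at most $e^{2p^2\beta^2}$. Take $p=\sqrt{\ln N}$, for $N\geq3$. By Markov's inequality, $\E[Z_ih_i]>(2\beta^2+2)\sqrt{\ln N}$ with probability at most $N^{-2}$. A union bound and Eq.~(\ref{eqEffectiveBounds}) give $\bar\lambda=\mathcal O(\sqrt{\log N})$ with probability at least $1-1/N$. Now use Theorem \ref{thmIsing} with $\epsilon=\beta/(2\sqrt N)$ and $\delta=1/N$.
\end{proof}

\subsection{Optimality}

Without noise, Algorithm \ref{algIsing} is optimal in all four parameters. This holds even on the smaller class of models of bounded width, and even against joint measurements on all copies.

\begin{theorem}[Optimality]\label{thmOptimal}
Let $\lambda\geq1$, $\epsilon\leq1/10$, $\delta\leq1/3$, and $N\geq32$. Suppose that an algorithm uses $T$ examples from Data Input \ref{inputPure} and, for every Ising model of width at most $\lambda$, learns all couplings to accuracy $\epsilon$ with probability at least $1-\delta$. Then
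\[
T\geq\frac{e^{4\lambda}}{100\,\epsilon^2}\ln\frac{\lfloor N/2\rfloor}{8\delta}=\Omega\Big(\frac{e^{4\lambda}}{\epsilon^2}\log\frac N\delta\Big).
\]
\end{theorem}

\begin{proof}
Form $r=\lfloor N/2\rfloor$ independent pairs of spins, leaving one spin free if $N$ is odd. Give each pair $(z,z')$ its own uniform bit $b$ and the exponent
\[
\lambda(z+z')+3\epsilon b\,(1-z)(1-z').
\]
The coupling is $3\epsilon b$ and both fields are $\lambda-3\epsilon b$. So the width is $\lambda$, and a successful learner finds all $r$ bits.

Changing $b$ from $0$ to $1$ multiplies the amplitude of $(-1,-1)$ by $e^{6\epsilon}$, before normalization. For $b=0$ this configuration has probability $p\leq e^{-4\lambda}$. The squared overlap of the two states of a pair is therefore
\[
F=\frac{(1-p+pe^{6\epsilon})^2}{1-p+pe^{12\epsilon}}
=1-\frac{p(1-p)(e^{6\epsilon}-1)^2}{1-p+pe^{12\epsilon}}
\geq1-81\epsilon^2e^{-4\lambda}\geq\exp\big(-100\epsilon^2e^{-4\lambda}\big).
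\]
Lemma \ref{lemmaDiscrimination} in Appendix \ref{appendixQuantum}, applied to the $T$-fold tensor powers, gives $1-\delta\leq(1-F^T/4)^r$. Hence $rF^T/4\leq-\ln(1-\delta)\leq2\delta$, which is the claim.
\end{proof}

\section{Markov random fields}

A binary MRF is a distribution of the form
\[
P(z)\propto e^{H(z)},\qquad H=\sum_{\emptyset\neq S\subseteq[N]}\theta_S\chi_S.
\]
Its \emph{terms} are the sets $S$ with $\theta_S\neq0$, and its order is the size of the largest term. The local energy at spin $i$ is $f_i=\sum_{S\ni i}\theta_S\chi_S$, and the width is $\max_i\Vert f_i\Vert_1$. The local energy determines the conditional distribution of spin $i$ through
\begin{equation}\label{eqConditional}
P[Z_i=z_i\mid Z_j=z_j\text{ for }j\neq i]=\frac1{1+e^{-2f_i(z)}}.
\end{equation}
Thus each spin follows a generalized linear model of bounded $\ell_1$-norm, as required by the Sparsitron, but with $2^{N-1}$ features. From now on, $\lambda\geq1$ is a known upper bound on the width. We assume nothing about the order, the signs of the coefficients, or the decay of correlations.

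For order $t$, the algorithms of Refs.~\cite{KM17,HKM17,VML20} run in time $N^{\Ord{t}}$, and the quantum algorithm of Ref.~\cite{ZYR21} gives a polynomial speedup. The exponent must grow with the order for statistical algorithms \cite{BGS14}. This barrier has been bypassed for bounded order when the learner observes \emph{dynamics}, namely a Glauber trajectory \cite{GMM25} or real-time quantum evolution \cite{BLMT24}. Here the learner has only independent copies of a static state. The obstruction for classical samples is well known \cite{BGS14,KM17}, and we record it in the form needed.

\begin{fact}\label{factParity}
Consider the MRFs $H=\chi_S$ with $1\in S$, which have width $1$. Identifying $S$ with probability $2/3$ from classical samples requires at least $N-1$ samples, and is the problem of learning a parity of $N-1$ bits with noise rate $1/(1+e^2)$. Moreover, $S$ can be read off from any $g=\sum_{S'\ni1}g_{S'}\chi_{S'}$ with $\E[(g-f_1)^2]<1/4$.
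\end{fact}

\begin{proof}
The spins $Z_2,\dots,Z_N$ are uniform, and $Z_1$ equals $\chi_{S\setminus\{1\}}(Z)$ except with probability $1/(1+e^2)$. Since $P(z)\leq2\cdot2^{-N}$, the success probability with $T$ samples, averaged over the $2^{N-1}$ sets, is at most $2^{T-N+1}$. Finally, $(g-f_1)^2$ does not depend on $z_1$. By Parseval's identity, $g_S$ is then the only coefficient of $g$ that exceeds $1/2$.
\end{proof}

The Blum--Kalai--Wasserman algorithm solves this problem in time $2^{\Ord{N/\log N}}$ \cite{BKW03}, and it is widely conjectured that no classical or quantum polynomial-time algorithm exists. A single noisy parity is easy to learn from quantum examples by Fourier sampling \cite{BV97,CSS15}. A general MRF has an extensive number of overlapping terms. One Fourier sample then mixes many of them, and their amplitudes interfere, so a different method is needed.

\section{Quantum learning of Markov random fields}

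We first show how to list the biased parities. We then use the list to learn the conditional distributions, and finally the terms themselves. Each example is measured either entirely in the $\sigma^x$ basis or entirely in the $\sigma^z$ basis, and all other processing is classical.

\subsection{Quantum algorithm to list the biased parities}

For $x\in\{-1,1\}^N$, let $\ket{\hat x}=\bigotimes_j(\ket1+x_j\ket{-1})/\sqrt2$, and let $Q(x)=|\langle\hat x\ket\psi|^2$ be the law of the outcome in the $\sigma^x$ basis. The operator $\sigma^z_S=\prod_{j\in S}\sigma^z_j$ maps $\ket{\hat x}$ to the basis state labeled by $x^S$. For $B\subseteq[N]$, let $Q_B$ be the marginal of $Q$ on $B$. For $C\subseteq B$, define the overlap of this marginal with its shift by $C$,
\begin{equation}\label{eqOmega}
\omega_B(C)=\sum_{x\in\{-1,1\}^B}\sqrt{Q_B(x)\,Q_B(x^C)}.
\end{equation}
These local quantities constrain parities of any size.

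\begin{lemma}\label{lemmaNecessary}
For all $S,B\subseteq[N]$, it holds that $|\E[\chi_S(Z)]|\leq\omega_B(S\cap B)$.
\end{lemma}

\begin{proof}
Expanding in the $\sigma^x$ basis gives $|\E[\chi_S]|=|\bra\psi\sigma^z_S\ket\psi|\leq\sum_x\sqrt{Q(x)Q(x^S)}$. Apply the Cauchy--Schwarz inequality to the sum over the coordinates outside $B$.
\end{proof}

The next lemma is the main step. It shows that the constraint is nontrivial on every set $B$ of a sufficiently large constant size. For $\gamma\in(0,1)$, define
\begin{equation}\label{eqParameters}
c=\frac1{\cosh\lambda},\qquad L=\Big\lceil\frac{64\lambda}{c^2}\Big\rceil,\qquad p_0=\Big\lceil\frac8{c^2}\ln\frac4\gamma\Big\rceil,\qquad k=2^{L-1}p_0.
\end{equation}

\begin{lemma}[Excluded pattern]\label{lemmaPattern}
Let $P$ be an MRF of width at most $\lambda$. For every $B\subseteq[N]$ with $|B|=k$, there is a set $C\subseteq B$ with $\omega_B(C)\leq\gamma/4$.
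\end{lemma}

\begin{proof}
Define $b(B)=2^{-|B|/2}\sum_x\sqrt{Q_B(x)}$. The average of $\omega_B(C)$ over all $C\subseteq B$ equals $b(B)^2$. By the Cauchy--Schwarz inequality, $b(B)\leq b(B')$ whenever $B'\subseteq B$. It thus suffices to find $B'\subseteq B$ with $b(B')^2\leq\gamma/4$.

\emph{Choice of the subset.} Let
\[
W(B')=\sum_{S:\,|S\cap B'|\geq2}|\theta_S|
\]
be the weight of the terms that couple spins of $B'$. Terms that meet $B$ in few spins rarely meet a random subset twice, and terms that meet $B$ in many spins have small total weight. We look for a scale with little weight in between.

Write $s_S=|S\cap B|$, so that $\sum_S|\theta_S|s_S\leq\lambda k$. For $q\in\{1,2^{-1},\dots,2^{-(L-1)}\}$, let $B_q$ be a uniformly random subset of $B$ of size $qk$. This size is an integer and is at least $p_0$. By a union bound over pairs, $|S\cap B_q|\geq2$ has probability at most $\min\{1,(qs_S)^2\}$. Hence
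\[
\sum_q\frac{\E[W(B_q)]}{qk}\leq\frac1k\sum_{S:\,s_S\geq1}|\theta_S|\,s_S\sum_q\min\Big\{qs_S,\frac1{qs_S}\Big\}\leq4\lambda,
\]
because the inner sum is bounded by two geometric series, each of sum at most $2$. There are $L$ values of $q$. So there is a set $B'\subseteq B$ of some size $p\geq p_0$ with
\begin{equation}\label{eqW}
W:=W(B')\leq4\lambda p/L\leq c^2p/16.
\end{equation}

\emph{Comparison with product states.} Write $z=(v,y)$, where $v$ is the configuration on $B'$, and decompose
\[
H(v,y)=H_0(y)+\sum_{j\in B'}a_j(y)v_j+G_y(v).
\]
Here $G_y$ collects the terms with $|S\cap B'|\geq2$. We have $|a_j(y)|\leq\lambda$ and $|G_y(v)|\leq W$. Let $P(y)$ be the marginal law of $y$. Then $\ket\psi=\sum_y\sqrt{P(y)}\ket{\psi_y}\ket y$ with
\[
\ket{\psi_y}=n_y^{-1}e^{G_y/2}\ket{\varphi_y}.
\]
In this formula, $\ket{\varphi_y}$ is the normalized product state with amplitudes proportional to $\exp(\frac12\sum_ja_j(y)v_j)$, the function $G_y$ acts as a diagonal operator, and the normalization satisfies $n_y\geq e^{-W/2}$.

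Expand $e^{G_y/2}=\sum_{C\subseteq B'}g_y(C)\sigma^z_C$. Let $\bar g(C)\geq0$ be the coefficient of $\chi_C$ in
\[
\exp\Big(\frac12\sum_{S:\,|S\cap B'|\geq2}|\theta_S|\,\chi_{S\cap B'}\Big).
\]
Comparing the two power series term by term gives $|g_y(C)|\leq\bar g(C)$ for every $y$. Evaluating at the all-ones configuration gives $\sum_C\bar g(C)=e^{W/2}$. Therefore
\[
|\langle\hat x\ket{\psi_y}|\leq e^{W/2}\sum_C\bar g(C)\,|\bra{\hat x}\sigma^z_C\ket{\varphi_y}|.
\]
The reduced state on $B'$ is the mixture of the states $\ket{\psi_y}$, so $Q_{B'}(x)=\sum_yP(y)|\langle\hat x\ket{\psi_y}|^2$. Define $R(x)=\sum_yP(y)|\langle\hat x\ket{\varphi_y}|^2$. Since $\bar g$ does not depend on $y$, the triangle inequality for the $L^2$-norm over $y$ gives
\[
\sqrt{Q_{B'}(x)}\leq e^{W/2}\sum_C\bar g(C)\sqrt{R(x^C)}.
\]
Summing over $x$, we obtain
\begin{equation}\label{eqCompare}
b(B')\leq e^W\,2^{-p/2}\sum_x\sqrt{R(x)}.
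\end{equation}

\emph{Bias of the product states.} In the state $\ket{\varphi_y}$, the outcomes $x_j$ are independent and have means $1/\cosh a_j(y)\geq c$. Let $m(x)=\sum_{j\in B'}x_j$ and $s=c/2$. Hoeffding's lemma, applied for each $y$, gives $\E_R[e^{-sm}]\leq e^{p(-sc+s^2/2)}$. For the uniform distribution it gives $\E_U[e^{sm}]\leq e^{ps^2/2}$. By the Cauchy--Schwarz inequality,
\[
\Big(2^{-p/2}\sum_x\sqrt{R(x)}\Big)^2\leq\E_R[e^{-sm}]\,\E_U[e^{sm}]\leq e^{-c^2p/4}.
\]
With Eqs.~(\ref{eqW}) and (\ref{eqCompare}), we conclude that $b(B')^2\leq e^{2W-c^2p/4}\leq e^{-c^2p/8}\leq\gamma/4$.
\end{proof}

The set $B'$ is used only in the analysis. Algorithm \ref{algList} finds an excluded pattern on each $k$-set and enumerates the sets that avoid all of them. Passing from one excluded pattern per $k$-set to a polynomial list is an idea from the theory of approximable sets \cite{BKS95}.

\begin{figure}[h]
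\begin{algorithm}[H]
\caption{Quantum listing of the biased parities}\label{algList}
\begin{algorithmic}[1]
\Require Width bound $\lambda$, threshold $\gamma$, failure probability $\delta$, Data Input \ref{inputPure}.
\State Set $k$ by Eq.~(\ref{eqParameters}) and $T\gets\lceil2^{13}\gamma^{-4}(2^k+k\ln N+\ln(1/\delta))\rceil$.
\State Measure $T$ examples in the $\sigma^x$ basis. Let $\hat Q$ be the empirical distribution.
\For{all $B\subseteq[N]$ with $|B|=k$}
\State $C_B\gets$ A minimizer of $\hat\omega_B$, which is defined by Eq.~(\ref{eqOmega}) with $\hat Q$ in place of $Q$.
\EndFor
\State $\mathcal L_0\gets\{\emptyset\}$.
\For{$n=1$ to $N$}
\State $\mathcal L_n\gets\{S,\ S\cup\{n\}:S\in\mathcal L_{n-1}\}$.
\State Delete from $\mathcal L_n$ every $S$ such that $S\cap B=C_B$ for some $B\subseteq[n]$ with $|B|=k$.
\EndFor
\Ensure $\mathcal L=\mathcal L_N$.
\end{algorithmic}
\end{algorithm}
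\end{figure}

In the following, $C_\lambda$ denotes a quantity of the form $\exp(e^{\Ord{\lambda}})$ that depends only on $\lambda$. Its value may differ between statements.

\begin{theorem}[Biased parities]\label{thmList}
Let $\gamma,\delta\in(0,1)$, and let an MRF of width at most $\lambda$ and of arbitrary order be given via Data Input \ref{inputPure}. Algorithm \ref{algList} outputs a list of at most $(N+1)^k$ sets, where $k\leq C_\lambda\log(2/\gamma)$. With probability at least $1-\delta$, the list contains every $S\subseteq[N]$ with $|\E[\chi_S(Z)]|\geq\gamma$. The algorithm uses $T\leq(2/\gamma)^{C_\lambda}\log(N/\delta)$ examples and has run time $TN^{\Ord{k}}$.
\end{theorem}

\begin{proof}
If $N<k$, the list consists of all subsets and the claims hold. Let $N\geq k$.

\emph{Correctness.} For a $k$-set $B$ and an event $E\subseteq\{-1,1\}^B$, Hoeffding's inequality shows that $\hat Q_B(E)-Q_B(E)>\gamma^2/128$ has probability at most $\exp(-T\gamma^4/2^{13})$. There are at most $N^k2^{2^k}$ pairs $(B,E)$. So with probability at least $1-\delta$, we have $\Vert\hat Q_B-Q_B\Vert_1\leq\gamma^2/64$ for all $B$. Assume that this is the case.

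Since $(\sqrt a-\sqrt{a'})^2\leq|a-a'|$, the unit vectors $\hat Q_B^{1/2}$ and $Q_B^{1/2}$ are at Euclidean distance at most $\gamma/8$. The number $\omega_B(C)$ is the inner product of $Q_B^{1/2}$ with a permutation of itself. Hence $|\hat\omega_B(C)-\omega_B(C)|\leq\gamma/4$ for all $C$, and Lemma \ref{lemmaPattern} gives $\omega_B(C_B)\leq3\gamma/4$. The remaining gap to $\gamma$ absorbs rounding errors. By Lemma \ref{lemmaNecessary}, a set $S$ with $|\E[\chi_S]|\geq\gamma$ satisfies $S\cap B\neq C_B$ for every $B$. By induction, $S\cap[n]\in\mathcal L_n$ for all $n$.

\emph{Run time.} Whatever the measurement outcomes, the family $\mathcal L_n$ shatters no $k$-set $B\subseteq[n]$, because the intersection $C_B$ does not occur. Fact \ref{factSauer} in Appendix \ref{appendixClassical} gives $|\mathcal L_n|\leq(n+1)^k$. Each $C_B$ is computed with $\Ord{Tk+4^k}$ arithmetic operations, and each candidate set is tested against at most $N^k$ patterns.
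\end{proof}

\subsection{Learning the conditional distributions}

A term of a frustrated model need not be a biased parity, so the list does not give the model directly. We use it to minimize the interaction screening loss $\mathcal S(g)=\E[e^{-g(Z)}]$ of Refs.~\cite{VMLC16,VML20}. This loss suits our purpose because $e^{-g}$ has bounded $\ell_1$-norm, so that a large entry of the gradient always comes from a biased parity.

Let $\mathcal P_i$ be the convex set of polynomials $g$ with $\Vert g\Vert_1\leq\lambda$ all of whose monomials contain $i$. It contains $f_i$. The function $Pe^{-f_i}$ does not depend on $z_i$, so $\E[e^{-f_i}\chi_S]=0$ for all $S\ni i$. Taylor's theorem for the exponential on $[-\lambda,\lambda]$ then gives, for $g\in\mathcal P_i$,
\begin{equation}\label{eqExcess}
\tfrac12e^{-\lambda}\,\E[(g-f_i)^2]\leq\mathcal S(g)-\mathcal S(f_i)\leq\tfrac12e^{\lambda}\,\E[(g-f_i)^2].
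\end{equation}
Algorithm \ref{algConditional} is the Frank--Wolfe method with an approximate linear step \cite{Jaggi13}. Its parameters are
\[
\zeta=\frac{\epsilon}{6\lambda e^\lambda},\qquad
\gamma=\frac{\zeta}{4e^\lambda},\qquad
\tau=\frac{\zeta}{2\lambda e^\lambda},\qquad
m=\Big\lceil\frac1\tau\ln\frac1\zeta\Big\rceil,\qquad
d=\Big\lceil\log_2\frac{4e^{2\lambda}}\zeta\Big\rceil.
\]
With $k$ from Eq.~(\ref{eqParameters}), we also set $J=1+(N+1)^k(m+1)^d$ and $M=\lceil32e^{2\lambda}\zeta^{-2}\ln(4JNm/\delta)\rceil$.

\begin{figure}[h]
\begin{algorithm}[H]
\caption{Quantum learning of the local energies}\label{algConditional}
\begin{algorithmic}[1]
\Require Width bound $\lambda$, error $\epsilon$, failure probability $\delta$, Data Input \ref{inputPure}.
\State $\mathcal L\gets$ Algorithm \ref{algList} with threshold $\gamma$ and failure probability $\delta/2$.
\State $g_i\gets0$ for all $i\in[N]$.
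\For{$t=1$ to $m$}
\State Measure $M$ fresh examples in the $\sigma^z$ basis.
\For{$i=1$ to $N$}
\State $\mathcal C\gets$ All symmetric differences of one set in $\mathcal L$ and at most $d$ monomials of $g_i$.
\State Remove from $\mathcal C$ the sets that do not contain $i$, and add the set $\{i\}$.
\State $(s,S)\gets$ A maximizer over $\{-1,1\}\times\mathcal C$ of the empirical mean of $s\,e^{-g_i}\chi_S$.
\State $g_i\gets(1-\tau)g_i+\tau\lambda s\chi_S$.
\EndFor
\EndFor
\Ensure $g_1,\dots,g_N$.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Quantum learning of MRFs of any order]\label{thmConditional}
Let $\epsilon,\delta\in(0,1)$, and let an MRF of width at most $\lambda$ and of arbitrary order be given via Data Input \ref{inputPure}. Algorithm \ref{algConditional} outputs polynomials $g_i\in\mathcal P_i$ with at most $m$ monomials each such that, with probability at least $1-\delta$,
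\[
\E\big[(g_i(Z)-f_i(Z))^2\big]\leq\epsilon\qquad\text{for all }i\in[N].
\]
It uses at most $(2/\epsilon)^{C_\lambda}\log(N/\delta)$ examples and has run time at most $(N/\epsilon)^{C_\lambda\log(2/\epsilon)}\log(2/\delta)$.
\end{theorem}

\begin{proof}
\emph{Success probability.} The iterates stay in $\mathcal P_i$ and have at most $m$ monomials. So $|\mathcal C|\leq J$, and the averaged functions are bounded by $e^\lambda$. In each round, these functions do not depend on the fresh examples. By Hoeffding's inequality, each empirical mean is within $\zeta/4$ of the true mean, except with probability $\delta/(2JNm)$. With probability at least $1-\delta$, all these estimates are accurate and $\mathcal L$ is as in Theorem \ref{thmList}. Assume that this is the case.

\emph{The linear step.} Fix $i$ and a round, and write $g=g_i$. Let $\Lambda=\max_{S'\ni i}|\E[e^{-g}\chi_{S'}]|$, where the maximum is over all $2^{N-1}$ sets, and let it be attained at $S^\ast$. We claim that the chosen pair satisfies
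\begin{equation}\label{eqLinear}
\E[s\,e^{-g}\chi_S]\geq\Lambda-\zeta.
\end{equation}
If $\Lambda\leq\zeta/2$, this holds for every pair, since the left-hand side is at least $-\Lambda$. Otherwise, let $\phi=\sum_{n=0}^d(-g)^n/n!$. Pointwise,
\[
|e^{-g}-\phi|\leq\sum_{n>d}\lambda^n/n!\leq2^{-d}e^{2\lambda}\leq\zeta/4,
\]
so $|\E[\phi\,\chi_{S^\ast}]|\geq\zeta/4$. Since $\Vert\phi\Vert_1\leq e^\lambda$, some monomial $C$ of $\phi$ has $|\E[\chi_{C\triangle S^\ast}]|\geq\gamma$. Hence $C\triangle S^\ast\in\mathcal L$. The set $C$ is a symmetric difference of at most $d$ monomials of $g$, so $S^\ast\in\mathcal C$. The empirical maximizer loses at most $\zeta/2$, which proves Eq.~(\ref{eqLinear}).

\emph{Convergence.} Let $\Delta=\mathcal S(g)-\mathcal S(f_i)$ and $v=\lambda s\chi_S$. We have $\E[e^{-g}f_i]\leq\lambda\Lambda$. By Eq.~(\ref{eqLinear}) and the convexity of $\mathcal S$,
\[
\E[e^{-g}(v-g)]\geq\E[e^{-g}(f_i-g)]-\lambda\zeta\geq\Delta-\lambda\zeta.
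\]
Since $|v-g|\leq2\lambda$, Taylor's theorem bounds the excess loss after the update by
\[
\Delta-\tau(\Delta-\lambda\zeta)+2\lambda^2e^\lambda\tau^2=(1-\tau)\Delta+2\tau\lambda\zeta.
\]
Initially $\Delta\leq\mathcal S(0)=1$. After $m$ rounds, $\Delta\leq(1-\tau)^m+2\lambda\zeta\leq3\lambda\zeta$. By Eq.~(\ref{eqExcess}), $\E[(g_i-f_i)^2]\leq6\lambda e^\lambda\zeta=\epsilon$.

\emph{Run time.} Besides the call to Algorithm \ref{algList}, the algorithm uses $mM$ examples and time polynomial in $N$, $m$, and $J$, multiplied by $M$. We have $m\leq(2e^\lambda/\epsilon)^{\Ord{1}}$ and $k,d\leq C_\lambda\log(2/\epsilon)$. These give the stated bounds.
\end{proof}

By Eq.~(\ref{eqConditional}), the conditional probabilities predicted by $g_i$ have mean squared error at most $\epsilon/4$. This is the guarantee of the Sparsitron, obtained here for $2^{N-1}$ features in time polynomial in $N$. The Quantum Sparsitron of Ref.~\cite{RHR21} takes time of order $2^{N/2}$ on the same features.

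\subsection{Learning the interaction terms}

Suppose now that every term has $|\theta_S|\geq\alpha$, for a known $\alpha\in(0,1]$. Each spin then lies in at most $D=\lfloor\lambda/\alpha\rfloor$ terms, which may be of any size. Let $\mu=1/(1+e^{2\lambda})$. By Eq.~(\ref{eqConditional}) and the chain rule, any $r$ spins take any given values with probability at least $\mu^r$, conditioned on all the other spins. We first show that the biased parities generate the terms.

\begin{lemma}\label{lemmaSpan}
Let $\gamma=\alpha\mu^D/2$. Every term is a symmetric difference of at most $D$ sets $C$ with $|\E[\chi_C]|\geq\gamma$.
\end{lemma}

\begin{proof}
Fix $i$ and regard sets as vectors over $\mathbb F_2$. Let $V$ be the span of the terms that contain $i$, and let $r=\dim V\leq D$. Let $V_0\subseteq V$ be the span of those $C\in V$ with $|\E[\chi_C]|\geq\gamma$. It suffices to show that every term containing $i$ lies in $V_0$. Define
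\[
\pi(z)=\sum_{C\in V}\E[\chi_C]\,\chi_C(z)=2^r\,P\big[\chi_C(Z)=\chi_C(z)\text{ for all }C\in V\big],
\]
and define $\pi_0$ in the same way from $V_0$. The event in this formula is a linear system of rank $r$. There are $r$ coordinates in which it can be solved for any values of the others. Hence $\pi\geq(2\mu)^r$. Likewise $\pi_0\geq(2\mu)^{\dim V_0}\geq(2\mu)^r$. Since $|\pi-\pi_0|\leq2^r\gamma$, we obtain
\begin{equation}\label{eqLog}
|\ln\pi-\ln\pi_0|\leq\gamma\mu^{-r}\leq\alpha/2.
\end{equation}
The function $f_i$ is constant on the event defining $\pi(z)$. Reversing spin $i$ maps this event bijectively to the event defining $\pi(z^{\{i\}})$, and multiplies each probability by $e^{-2f_i(z)}$. Therefore
\[
f_i(z)=\tfrac12\big(\ln\pi(z)-\ln\pi(z^{\{i\}})\big).
\]
By Eq.~(\ref{eqLog}), replacing $\pi$ with $\pi_0$ changes this function by at most $\alpha/2$ at every point, and hence changes each of its coefficients by at most $\alpha/2$. The new function depends only on the parities in $V_0$, so all its monomials lie in $V_0$. Thus $|\theta_S|\leq\alpha/2$ for every $S\ni i$ outside $V_0$, and such a set is not a term.
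\end{proof}

\begin{theorem}[Exact structure]\label{thmExact}
For every $\lambda\geq1$ and $\alpha\in(0,1]$, there is a constant $C$ with the following property. Let $0<\epsilon\leq\alpha/3$ and $\delta\in(0,1)$. Let an MRF of width at most $\lambda$ and of arbitrary order, whose terms satisfy $|\theta_S|\geq\alpha$, be given via Data Input \ref{inputPure}. With probability at least $1-\delta$, one can find the exact set of terms, and every coefficient to accuracy $\epsilon$, from $C\epsilon^{-4}\log(N/\epsilon\delta)$ examples in time $(N/\epsilon)^C\log(2/\delta)$.
\end{theorem}

\begin{proof}
Run Algorithm \ref{algList} with $\gamma=\alpha\mu^D/2$ and failure probability $\delta/2$. Let $\mathcal M$ consist of all symmetric differences of at most $D$ sets from its output. If the algorithm succeeds, then $\mathcal M$ contains all terms, by Lemma \ref{lemmaSpan}. Set
\[
\Gamma=\tfrac12e^{-\lambda}(2\mu)^{2D}\epsilon^2,\qquad\xi=\sqrt{\Gamma e^{-\lambda}}/D.
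\]
Let $\mathcal F_i$ be the set of all $g\in\mathcal P_i$ that have at most $D$ monomials, all in $\mathcal M$, and whose coefficients are integer multiples of $\xi$. Its size is polynomial in $N/\epsilon$, with a degree that depends only on $\lambda$ and $\alpha$. Rounding the coefficients of $f_i$ toward zero gives a member of $\mathcal F_i$. By Eq.~(\ref{eqExcess}), its excess loss is at most $\frac12e^\lambda(D\xi)^2=\Gamma/2$.

Measure $\Ord{e^{2\lambda}\Gamma^{-2}\log(\sum_i|\mathcal F_i|/\delta)}$ fresh examples in the $\sigma^z$ basis. With probability at least $1-\delta/2$, they give $\mathcal S(g)$ to accuracy $\Gamma/4$ for all $i$ and all $g\in\mathcal F_i$. Let $g_i$ be the empirical minimizer over $\mathcal F_i$, found by enumeration. Its excess loss is at most $\Gamma$, so Eq.~(\ref{eqExcess}) gives $\E[(g_i-f_i)^2]\leq(2\mu)^{2D}\epsilon^2$. The difference $g_i-f_i$ has at most $2D$ monomials. Lemma \ref{lemmaSparse} in Appendix \ref{appendixClassical} then yields $\Vert g_i-f_i\Vert_{\max}\leq\epsilon$. The terms containing $i$ are exactly the monomials of $g_i$ whose coefficients exceed $\alpha/2$ in absolute value.
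\end{proof}

There are at most $DN$ terms. Applying the theorem with accuracy $\min\{\alpha/3,\epsilon/(DN)\}$ therefore determines every probability $P(z)$ up to a factor $e^{\pm2\epsilon}$. The whole distribution, and with it the state $\ket\psi$, is thus learned in polynomial time.

\section{Discussion and Conclusion}

We have shown two exponential advantages of quantum examples in the learning of graphical models. For Ising models of bounded effective width, the number of samples drops from nearly linear to logarithmic, and the quantum bound is tight. For MRFs of bounded width and arbitrary order, it drops from at least linear to logarithmic, and the run time becomes polynomial. The separations in the number of samples are unconditional. The separation in time assumes the hardness of learning parity with noise. Both advantages have the same origin. An off-diagonal measurement compares two configurations that agree on almost all spins, and independent classical samples practically never contain such a pair.

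The input is stronger than in Ref.~\cite{RHR21}. By Theorem \ref{thmClassical}, quantum examples cannot be manufactured from a comparable number of classical samples. The results apply when the source is itself coherent, for example a quantum simulator or sampler whose effective classical Hamiltonian is to be determined. They do not speed up the analysis of a classical data set. For Ising models of bounded width in the usual sense, classical samples already achieve a logarithmic dependence on $N$. There our results determine the exact dependence of the quantum sample complexity on $\lambda$ and $\epsilon$.

Several questions remain. The constant $C_\lambda$ is doubly exponential in the width, so the MRF algorithms are of theoretical interest only, in contrast to Algorithm \ref{algIsing}. One exponential comes from the search over scales in Lemma \ref{lemmaPattern} and may be avoidable. We do not know whether the degree of the polynomial can be made independent of the width. Robustness to noise has been proved only for Ising models. Finally, Algorithm \ref{algIsing} estimates the couplings but not the external fields, and we leave open the cost of learning the fields under a bound on the effective width alone.

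\appendix

\section{Classical tools}\label{appendixClassical}

A family $\mathcal L$ of subsets of $[n]$ \emph{shatters} a set $B$ if every subset of $B$ equals $S\cap B$ for some $S\in\mathcal L$.

\begin{fact}[Sauer--Shelah lemma \cite{Sauer72,Shelah72}]\label{factSauer}
If $\mathcal L$ shatters no set of size $k$, then $|\mathcal L|\leq\sum_{j<k}\binom nj\leq(n+1)^k$.
\end{fact}

\begin{fact}[Hoeffding's lemma and inequality \cite{Hoeffding63}]
If $X$ takes values in an interval of length $\ell$, then $\E[e^{s(X-\E X)}]\leq e^{s^2\ell^2/8}$ for all real $s$. The average of $T$ independent copies of $X$ exceeds $\E X+\xi$ with probability at most $e^{-2T\xi^2/\ell^2}$.
\end{fact}

The next lemma is a variant, for sparse polynomials of any degree, of the anti-concentration argument in Ref.~\cite{KM17}.

\begin{lemma}\label{lemmaSparse}
Let $P$ be an MRF of width at most $\lambda$, and let $\mu=1/(1+e^{2\lambda})$. If $g$ has at most $r$ monomials, then $\E[g(Z)^2]\geq(2\mu)^r\Vert g\Vert_{\max}^2$.
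\end{lemma}

\begin{proof}
Fix a monomial $S$. For each other monomial $S'$, choose one element of $S\triangle S'$, and let $I$ be the set of chosen spins. Then $|I|\leq r$, and $S'\cap I\neq S\cap I$ for all monomials $S'\neq S$. Fix the spins outside $I$. In the restricted polynomial, the coefficient of $\chi_{S\cap I}$ is $\pm g_S$. By Parseval's identity, its mean square under the uniform distribution is at least $g_S^2$. The conditional law of the spins in $I$ is pointwise at least $(2\mu)^{|I|}\geq(2\mu)^r$ times the uniform distribution.
\end{proof}

\section{Quantum state discrimination}\label{appendixQuantum}

We include the standard product form of Helstrom's bound \cite{Helstrom76}.

\begin{lemma}\label{lemmaDiscrimination}
Let $\rho_0,\rho_1$ be pure states with ${\rm Tr}[\rho_0\rho_1]=F$, and let $b\in\{0,1\}^r$ be uniform. Any measurement of $\rho_{b_1}\otimes\dots\otimes\rho_{b_r}$ returns $b$ with probability at most $(1-F/4)^r$.
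\end{lemma}

\begin{proof}
Let $Y=\frac14(\rho_0+\rho_1+|\rho_0-\rho_1|)$. Then $Y\geq\rho_0/2$ and $Y\geq\rho_1/2$, and ${\rm Tr}\,Y=\frac12(1+\sqrt{1-F})\leq1-F/4$. Hence $Y^{\otimes r}\geq2^{-r}\rho_{b_1}\otimes\dots\otimes\rho_{b_r}$ for every $b$. A measurement with operators $E_b$ thus succeeds with probability at most $\sum_b{\rm Tr}[E_bY^{\otimes r}]=({\rm Tr}\,Y)^r$.
\end{proof}

\end{document}
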